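# A Short Convergence Proof for Hybrid Extragradient Methods for an Equilibrium Problem and a Family of Strict Pseudo-Contractions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the weak convergence theorem of Anh, Quoc and Son for a pseudo-monotone, Lipschitz-type equilibrium problem combined with finitely many strict pseudo-contractions in a Hilbert space. Besides their convexity, solvability and step-size conditions, we assume that the weights of the mappings are bounded away from zero and that the bifunction is weakly sequentially upper semicontinuous in its first variable. Their proof tacitly uses the first condition and weak continuity. Two examples show that the theorem is false if the first condition is dropped or the second is replaced by norm continuity. Our estimates also prove their strong convergence theorem under its original hypotheses, which include that the extragradient residual tends to zero. There pseudo-monotonicity is not needed.

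**Keywords:** Equilibrium Problems; Fixed Point; Extragradient Method; Strict Pseudo-Contraction; Fejér Monotonicity

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $f:C\times C\to\mathbf R$ vanishes on the diagonal. The equilibrium problem of Blum and Oettli [1] reads

$$\text{Find } x^*\in C \text{ with } f(x^*,v)\ge 0 \text{ for every } v\in C. \tag{1}$$

We write $\mathrm{Sol}(f,C)$ for its solution set. Given mappings $S_1,\dots,S_p:C\to C$, let $F$ be their set of common fixed points. We study the problem

$$\text{Find } x^*\in\Omega:=F\cap \mathrm{Sol}(f,C). \tag{2}$$

Anh, Quoc and Son [2] proposed two algorithms for (2). The first follows an extragradient step by a Mann step. Their main result, [2, Theorem 4.5], says that its iterates converge weakly to a point of $\Omega$, which is also the strong limit of their projections onto $\Omega$. The second algorithm adds a projection step, and [2, Theorem 4.6] gives its strong convergence provided that the extragradient residual tends to zero.

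Our aim is to derive both theorems directly from the definitions. The first cannot be proved exactly as printed, for two reasons.

- It allows the weight of a mapping to tend to zero, and it then fails even on the real line (Example 4.6). Step 3 of the original proof needs the limits of the weights to be positive. This is the lower bound that [2] imposes only on the second algorithm.
- It assumes that $f$ is "continuous", without naming a topology. Step 4 of the original proof uses weak continuity. With norm continuity the theorem is false (Example 4.7).

We therefore assume the lower bound on the weights, and weak sequential upper semicontinuity of $f(\cdot,v)$, which is less than weak continuity. With this correction we prove every conclusion of the first theorem. The second theorem needs no correction.

Section 2 gives the definitions and compares our argument with earlier ones. Section 3 recalls the algorithms. Section 4 contains the proofs and the two examples.

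## 2. Preliminaries

**Definition 2.1.** The bifunction $f$ is called

1) *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

2) *pseudo-monotone* if, for $x,y\in C$, the inequality $f(x,y)\ge0$ implies $f(y,x)\le0$;

3) *Lipschitz-type continuous* with constants $c_1,c_2>0$ if

$$f(x,y)+f(y,z)-f(x,z)\ge-c_1\|x-y\|^2-c_2\|y-z\|^2\quad\forall x,y,z\in C. \tag{3}$$

**Definition 2.2.** Let $0\le\kappa<1$. A mapping $S:C\to C$ is a *$\kappa$-strict pseudo-contraction* if $A:=I-S$ satisfies

$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|Ax-Ay\|^2\quad\forall x,y\in C.$$

Expanding $\|Sx-Sy\|^2=\|(x-y)-(Ax-Ay)\|^2$ turns this into the equivalent form of Browder and Petryshyn [3]:

$$(1-\kappa)\|Ax-Ay\|^2\le2\langle Ax-Ay,x-y\rangle. \tag{4}$$

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. We write $\Pr_X(x)$ for the point of $X$ nearest to $x$, when there is exactly one. This is the case if $X$ is nonempty, closed and convex, and then $\langle \Pr_X(x)-v,\,x-\Pr_X(x)\rangle\ge0$ for all $v\in X$. The convergence proofs use only such basic Hilbert space facts.

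We now turn to earlier proofs. The proof of weak convergence in [2] relies on a quoted extragradient estimate, subdifferential calculus, and several quoted properties of strict pseudo-contractions and their convex combinations. It passes to a limit of the weights and then ends in three stages. An Opial-type argument gives weak convergence, a lemma of Takahashi and Toyoda [4] gives convergence of the projections, and a further argument identifies the two limits. Dinh, Hai and Kim [5] obtain a conclusion of the same form for a different class of mappings, with the same three stages.

For problem (1) alone, the most direct argument we know keeps an arbitrary test point in the extragradient estimate of [6]. One inequality then both controls the iterates and identifies their cluster points. It appears in Fan, Tan and Li [7], who build on [8] and finish by quoting a lemma on Fejér monotone sequences.

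We take that device from [7]. We also estimate the mappings $S_i$ one at a time, as is common for parallel methods (see, for example, [9]), so that no theory of their convex combinations is needed. Lemma 4.1 is thus not new. The further savings are the following.

- A single inequality, (13) below, replaces all three final stages. It is a direct form of the asymptotic center idea; see [10, Section 3].
- The set $\Omega$ must be shown to be closed and convex before one can project onto it. This follows by restarting the algorithm, with no separate study of $F$ or $\mathrm{Sol}(f,C)$. We use the folklore fact that Fejér monotonicity extends to the closed convex hull [10, Remark 2.9].
- The sets used by the second algorithm contain all of $F$. Hence the usual hybrid projection argument [11, 12] gives strong convergence before the equilibrium condition has to be checked.

## 3. The Hybrid Extragradient Algorithms

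We separate the hypotheses, since the two theorems use different ones.

**Assumption 3.1.** *The bifunction $f$ satisfies (3), and $f(x,\cdot)$ is convex and subdifferentiable on $C$ for every $x\in C$.*

**Assumption 3.2.** *Each $S_i$ is an $L_i$-strict pseudo-contraction, with $0\le L_i<1$.*

**Assumption 3.3.** *The set $\Omega$ is nonempty and $f$ is pseudo-monotone. Moreover, $\limsup_j f(w^j,v)\le f(w,v)$ whenever $v,w,w^j\in C$ and $w^j\rightharpoonup w$.*

Put $L:=2\max\{c_1,c_2\}$, $\bar L:=\max_iL_i$ and $A_i:=I-S_i$. Every $A_i$ satisfies (4) with $\kappa=\bar L$. In both algorithms the parameters satisfy, for all $k\ge0$,

$$\lambda_k\in[a,b]\subset(0,1/L),\qquad \alpha_k\in[\alpha,\beta]\subset(\bar L,1),\qquad \lambda_{k,i}>0,\qquad \sum_{i=1}^p\lambda_{k,i}=1, \tag{5}$$

and

$$\mu:=\inf_{k,i}\lambda_{k,i}>0. \tag{6}$$

**Algorithm 3.4** ([2, Algorithm 3.4])

**Initialization:** Take $x^0\in C$.

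**Iteration $k$:**

Step 1: Compute

$$y^k:=\operatorname*{argmin}_{v\in C}\Big\{\lambda_kf(x^k,v)+\tfrac12\|v-x^k\|^2\Big\},\qquad t^k:=\operatorname*{argmin}_{v\in C}\Big\{\lambda_kf(y^k,v)+\tfrac12\|v-x^k\|^2\Big\}.$$

Step 2: Compute $z^k:=\alpha_kt^k+(1-\alpha_k)\sum_i\lambda_{k,i}S_it^k$.

Step 3: Put $x^{k+1}:=z^k$.

Under Assumption 3.1, both objectives in Step 1 are strongly convex and lower semicontinuous, so each has exactly one minimizer.

**Algorithm 3.5** ([2, Algorithm 3.5])

Proceed as in Algorithm 3.4, but in Step 3 put $x^{k+1}:=\Pr_{P_k\cap Q_k}(x^0)$, where

$$P_k:=\{v\in C:\|z^k-v\|^2\le\|t^k-v\|^2-r_k\},\qquad Q_k:=\{v\in C:\langle x^k-v,x^0-x^k\rangle\ge0\},$$

$$r_k:=(1-\alpha_k)(\alpha_k-\bar L)\Big\|\sum_i\lambda_{k,i}A_it^k\Big\|^2.$$

Both sets are closed and convex, because their defining inequalities are affine in $v$.

## 4. The Convergence of the Algorithms

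Set

$$\delta:=1-bL>0,\qquad \rho_k:=(1-\alpha_k)(\alpha_k-\bar L)\sum_i\lambda_{k,i}\|A_it^k\|^2.$$

**Lemma 4.1.** *Under Assumptions 3.1 and 3.2 and conditions (5) and (6), both algorithms have the following properties.*

1) *For every $v\in C$,*

$$\|t^k-v\|^2+\delta\big(\|x^k-y^k\|^2+\|y^k-t^k\|^2\big)\le\|x^k-v\|^2+2\lambda_kf(y^k,v). \tag{7}$$

2) *For every $u\in F$,*

$$\|z^k-u\|^2+\rho_k\le\|t^k-u\|^2. \tag{8}$$

3) *If $\rho_k\to0$ and $t^{k_j}\rightharpoonup\bar x$, then $\bar x\in F$.*

*Proof.* In 1) and 2) we omit the index $k$ from the iterates.

1) Let $m$ minimize $\varphi:=2\lambda_k f(w,\cdot)+\|\cdot-x\|^2$ over $C$, where $w\in C$. For $v\in C$ and $0<s<1$,

$$\varphi(m)\le\varphi((1-s)m+sv)\le(1-s)\varphi(m)+s\varphi(v)-s(1-s)\|v-m\|^2.$$

Subtracting $(1-s)\varphi(m)$, dividing by $s$ and letting $s\to0$ gives the standard inequality $\varphi(m)+\|v-m\|^2\le\varphi(v)$. Applied to the two minimizations in Step 1, it yields

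$$\begin{aligned}2\lambda_k f(x,y)+\|y-x\|^2+\|t-y\|^2&\le2\lambda_k f(x,t)+\|t-x\|^2,\\ 2\lambda_k f(y,t)+\|t-x\|^2+\|v-t\|^2&\le2\lambda_k f(y,v)+\|v-x\|^2.\end{aligned}$$

Add these and use (3). Since $1-2\lambda_kc_1\ge\delta$ and $1-2\lambda_kc_2\ge\delta$, we get (7).

2) We have $z=t-(1-\alpha_k)\sum_i\lambda_{k,i}A_it$. As $A_iu=0$, (4) gives $2\langle A_it,t-u\rangle\ge(1-\bar L)\|A_it\|^2$. Expanding the square and using the convexity of $\|\cdot\|^2$, we find

$$\|z-u\|^2\le\|t-u\|^2-\big[(1-\alpha_k)(1-\bar L)-(1-\alpha_k)^2\big]\sum_i\lambda_{k,i}\|A_it\|^2=\|t-u\|^2-\rho_k.$$

3) Since $\rho_k\ge(1-\beta)(\alpha-\bar L)\mu\|A_it^k\|^2$, we have $A_it^k\to0$ for each $i$. Also $\bar x\in C$, because $C$ is weakly closed. Apply (4) to $t^{k_j}$ and $\bar x$. The left side tends to $(1-\bar L)\|A_i\bar x\|^2$ and the right side tends to $0$. Hence $A_i\bar x=0$. $\square$

We can now prove the main theorem.

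**Theorem 4.2.** *Let Assumptions 3.1–3.3 and conditions (5) and (6) hold. Then $\Omega$ is closed and convex, and the sequences $\{x^k\}$, $\{y^k\}$, $\{t^k\}$ and $\{z^k\}$ of Algorithm 3.4 converge weakly to one point $x^*\in\Omega$. Moreover, $\Pr_\Omega(x^k)\to x^*$ strongly.*

*Proof.* *Step 1. The iterates are bounded and the residuals vanish.* Let $u\in\Omega$. Pseudo-monotonicity gives $f(y^k,u)\le0$, so (7) and (8) add up to

$$\|x^{k+1}-u\|^2+\delta\big(\|x^k-y^k\|^2+\|y^k-t^k\|^2\big)+\rho_k\le\|x^k-u\|^2. \tag{9}$$

Thus $\|x^k-u\|$ is nonincreasing, hence convergent, and

$$x^k-y^k\to0,\qquad y^k-t^k\to0,\qquad\rho_k\to0. \tag{10}$$

*Step 2. Every weak cluster point of $\{x^k\}$ lies in $\Omega$.* Let $x^{k_j}\rightharpoonup\bar x$. By (10), $y^{k_j}\rightharpoonup\bar x$ and $t^{k_j}\rightharpoonup\bar x$, so $\bar x\in F$ by part 3) of Lemma 4.1. For $v\in C$, (7) and (10) give

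$$2\lambda_kf(y^k,v)\ge\|t^k-v\|^2-\|x^k-v\|^2\to0. \tag{11}$$

Since $\lambda_k\ge a>0$, Assumption 3.3 yields $f(\bar x,v)\ge\limsup_jf(y^{k_j},v)\ge0$.

*Step 3. The set $\Omega$ is closed and convex.* Steps 1 and 2 hold for every starting point. For this step only, start the algorithm at a point $w$ of the closed convex hull of $\Omega$. Each set $\{v:\|x^{k+1}-v\|\le\|x^k-v\|\}$ is closed and convex and contains $\Omega$ by (9), so it contains $w$. Hence $\|x^k-w\|\le\|x^0-w\|=0$ for all $k$, and Step 2 gives $w\in\Omega$.

*Step 4. Every weak cluster point is the strong limit of $u^k:=\Pr_\Omega(x^k)$.* Let $x^{k_j}\rightharpoonup\bar x$. Then $\bar x\in\Omega$, so $\ell:=\lim_k\|x^k-\bar x\|^2$ exists. Fix $k$. For $k_j\ge k$, (9) and the definition of $u^k$ give

$$\|x^{k_j}-u^k\|^2\le\|x^k-u^k\|^2\le\|x^k-\bar x\|^2. \tag{12}$$

The left side equals $\|x^{k_j}-\bar x\|^2+2\langle x^{k_j}-\bar x,\bar x-u^k\rangle+\|\bar x-u^k\|^2$. Letting $j\to\infty$, we obtain

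$$\|u^k-\bar x\|^2\le\|x^k-\bar x\|^2-\ell. \tag{13}$$

The right side tends to $0$, so $u^k\to\bar x$.

The bounded sequence $\{x^k\}$ therefore has exactly one weak cluster point, $x^*=\lim_ku^k$, and converges weakly to it. By (10) and $z^k=x^{k+1}$, so do the other three sequences. $\square$

**Remark 4.3.** Condition (6) is automatic for constant weights, in particular for $p=1$. In finite dimension, the semicontinuity in Assumption 3.3 follows from norm continuity.

For monotone $f$, that semicontinuity can be omitted in any dimension. Indeed, $f(v,\cdot)$ is weakly lower semicontinuous, so (11) gives $f(v,\bar x)\le\liminf_j\,[-f(y^{k_j},v)]\le0$ for all $v\in C$. Restart the algorithm at $x^0=\bar x$. Then (7) with $v=\bar x$ gives $y^0=t^0=\bar x$, and (7) with arbitrary $v$ gives $f(\bar x,v)\ge0$.

The next theorem contains [2, Theorem 4.6], whichever topology is meant there.

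**Theorem 4.4.** *Let Assumptions 3.1 and 3.2 and conditions (5) and (6) hold. Suppose that $F\ne\emptyset$ and that $f(\cdot,v)$ is upper semicontinuous in norm for each $v\in C$. Then Algorithm 3.5 is well defined. If $\|x^k-y^k\|\to0$, then $\{x^k\}$ and $\{y^k\}$ converge strongly to a point $x^*\in\Omega$, and*

$$x^*=\Pr\nolimits_F(x^0)=\Pr\nolimits_\Omega(x^0).$$

*Proof.* *Step 1. We have $F\subset P_k\cap Q_k$ for all $k$.* By convexity $r_k\le\rho_k$, so (8) gives $F\subset P_k$. Also $Q_0=C$. If $F\subset Q_k$, then $x^{k+1}$ is well defined, and the projection inequality gives $P_k\cap Q_k\subset Q_{k+1}$. The claim follows by induction.

*Step 2. The iterates are bounded and the residuals vanish.* Put $d_k:=\|x^k-x^0\|$. The inequality defining $Q_k$ can be written as

$$\|v-x^k\|^2\le\|v-x^0\|^2-d_k^2\qquad(v\in Q_k). \tag{14}$$

Taking $v\in F$ shows that $\{d_k\}$ is bounded. Taking $v=x^{k+1}$ then shows that $d_k$ increases to a limit $d$ and that $x^{k+1}-x^k\to0$.

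Inequality (7) with $v=y^k$ gives $\|t^k-y^k\|\le\|x^k-y^k\|\to0$, so $t^k-x^k\to0$. Since $x^{k+1}\in P_k$, we get $\|z^k-x^{k+1}\|\le\|t^k-x^{k+1}\|\to0$. Thus $z^k-t^k\to0$, and (8) gives $\rho_k\to0$.

*Step 3. The iterates converge strongly.* Let $x^*$ be a weak cluster point of $\{x^k\}$. Then $x^*\in F$ by part 3) of Lemma 4.1, and $\|x^*-x^0\|\le d$ by weak lower semicontinuity of the norm. Now (14) gives

$$\|x^*-x^k\|^2\le d^2-d_k^2\to0.$$

Hence $x^k\to x^*$ and $y^k\to x^*$. Relation (11) holds again, so $f(x^*,v)\ge0$ for all $v\in C$, and $x^*\in\Omega$.

Finally, passing to the limit in (14) gives $\|v-x^*\|^2+\|x^*-x^0\|^2\le\|v-x^0\|^2$ for all $v\in F$. So $x^*$ is the unique point of $F$ nearest to $x^0$, and hence also the unique such point of $\Omega$. $\square$

**Remark 4.5.** The proviso $\|x^k-y^k\|\to0$, which comes from [2], is restrictive. By Theorem 4.4, it can hold only if $\Pr_F(x^0)$ already solves (1).

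It remains to justify the two corrections to [2, Theorem 4.5]. The examples below are not used in the convergence proofs.

**Example 4.6** (condition (6) cannot be dropped). Let $C=\mathcal H=\mathbf R$, $f=0$, $S_1=I$ and $S_2=0$. Take $c_1=c_2=\lambda_k=\alpha_k=\frac12$ and $\lambda_{k,2}=1-\lambda_{k,1}=2^{-k-1}$. Assumptions 3.1–3.3 and (5) hold, and $\Omega=\{0\}$. From $x^0=1$, Algorithm 3.4 gives $x^{k+1}=(1-2^{-k-2})x^k$. Hence $x^k\ge1-\sum_{j\ge0}2^{-j-2}=\frac12$ for all $k$.

**Example 4.7** (norm continuity is not enough). Genel and Lindenstrauss [13] constructed a bounded closed convex subset $K$ of a Hilbert space, a nonexpansive mapping $T:K\to K$ and a point $\xi^0\in K$ such that the sequence $\xi^{k+1}:=\frac12(\xi^k+T\xi^k)$ does not converge in norm. By Browder's theorem [14], every nonexpansive self-mapping of such a set has a fixed point.

Apply (9) and (10) with $f=0$, $p=1$ and $S_1=T$. They show that $\xi^k-T\xi^k\to0$ and that the distance from $\xi^k$ to each fixed point is nonincreasing. A strong cluster point would therefore be a fixed point, and then the limit of the whole sequence. So $\{\xi^k\}$ has no strong cluster point, and

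$$g(\xi):=\inf_{k\ge0}\big(\|\xi-\xi^k\|+2^{-k}\big)$$

is strictly positive. This function is 1-Lipschitz, and $g(\xi^k)\le2^{-k}$.

Take $p=1$, $C:=K\times[0,1]$, $S_1(\xi,s):=(T\xi,s)$ and

$$f\big((\xi,s),(\eta,r)\big):=g(\xi)(r-s).$$

The mapping $S_1$ is nonexpansive. The bifunction is jointly norm continuous and affine in its second variable. It is pseudo-monotone because it has the sign of $r-s$. For $x=(\xi,s)$, $y=(\eta,r)$ and $z=(\zeta,q)$,

$$f(x,y)+f(y,z)-f(x,z)=\big(g(\eta)-g(\xi)\big)(q-r)\ge-\|x-y\|\,\|y-z\|,$$

so (3) holds with $c_1=c_2=\frac12$. Also $\mathrm{Sol}(f,C)=K\times\{0\}$, so $\Omega\ne\emptyset$.

Choose $\lambda_k=\frac14$, $\alpha_k=\frac12$ and $x^0=(\xi^0,1)$. Conditions (5) and (6) hold. Put $s_k:=1-\frac14\sum_{j<k}g(\xi^j)$, which lies in $[\frac12,1]$. By induction, Algorithm 3.4 produces

$$x^k=(\xi^k,s_k),\qquad y^k=t^k=(\xi^k,s_{k+1}).$$

Every weak cluster point of $\{x^k\}$ has last coordinate at least $\frac12$, so none of them solves (1).

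## REFERENCES

[1] E. Blum and W. Oettli, "From Optimization and Variational Inequalities to Equilibrium Problems," *The Mathematics Student*, Vol. 63, 1994.

[2] P. N. Anh, T. D. Quoc and D. X. Son, "Hybrid Extragradient-Type Methods for Finding a Common Solution of an Equilibrium Problem and a Family of Strict Pseudo-Contraction Mappings," *Applied Mathematics*, Vol. 3, 2012.

[3] F. E. Browder and W. V. Petryshyn, "Construction of Fixed Points of Nonlinear Mappings in Hilbert Space," *Journal of Mathematical Analysis and Applications*, Vol. 20, 1967, pp. 197-228.

[4] W. Takahashi and M. Toyoda, "Weak Convergence Theorems for Nonexpansive Mappings and Monotone Mappings," *Journal of Optimization Theory and Applications*, Vol. 118, 2003, pp. 417-428.

[5] B. V. Dinh, N. N. Hai and D. S. Kim, "Weak Convergence Theorems for a Symmetric Generalized Hybrid Mapping and an Equilibrium Problem," arXiv:1805.02499, 2018.

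[6] T. D. Quoc, L. D. Muu and V. H. Nguyen, "Extragradient Algorithms Extended to Equilibrium Problems," *Optimization*, Vol. 57, 2008, pp. 749-776.

[7] J. Fan, B. Tan and S. Li, "An Explicit Extragradient Algorithm for Equilibrium Problems on Hadamard Manifolds," arXiv:2005.10444, 2020.

[8] D. V. Hieu, P. K. Quy and L. V. Vy, "Explicit Iterative Algorithms for Solving Equilibrium Problems," *Calcolo*, Vol. 56, 2019, Article 11.

[9] D. V. Hieu, "Parallel Extragradient-Viscosity Methods for Equilibrium Problems and Fixed Point Problems," arXiv:1603.01798, 2016.

[10] A. Arakcheev and H. H. Bauschke, "On Opial's Lemma," arXiv:2503.22004, version of April 2026.

[11] H. H. Bauschke and P. L. Combettes, "A Weak-to-Strong Convergence Principle for Fejér-Monotone Methods in Hilbert Spaces," *Mathematics of Operations Research*, Vol. 26, 2001, pp. 248-264.

[12] K. Nakajo and W. Takahashi, "Strong Convergence Theorems for Nonexpansive Mappings and Nonexpansive Semigroups," *Journal of Mathematical Analysis and Applications*, Vol. 279, 2003, pp. 372-379.

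[13] A. Genel and J. Lindenstrauss, "An Example Concerning Fixed Points," *Israel Journal of Mathematics*, Vol. 22, 1975, pp. 81-86.

[14] F. E. Browder, "Nonexpansive Nonlinear Operators in a Banach Space," *Proceedings of the National Academy of Sciences of the USA*, Vol. 54, 1965, pp. 1041-1044.
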